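\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\P{\mathrm{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\Rk{\mathcal{R}}
\def\1{\mathbf{1}}
\def\err{\mathrm{err}_n}
\def\dis{\mathrm{dis}}

\title{Risk Bounds for CART Classifiers Pruned by Impurity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cost-complexity pruning is often run with the Gini index or the entropy in place of the misclassification rate. We determine the price of this substitution. When the maximal tree has a Bayes-optimal subtree with $k$ leaves, the ratio $k/n$ in the known risk bounds must be replaced by $\sqrt{k/n}$, with or without a margin condition. The upper bound follows from an oracle inequality that requires no regularity of the regression function. The matching lower bound holds for the greedily grown tree and for the best choice of the penalty constant. More generally, every impurity other than the misclassification rate loses the fast rate: on a fixed distribution with a hard margin, it turns a risk of order $n^{-1}$ into a risk of order $n^{-1/2}$, up to logarithms.
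\end{abstract}

\noindent{\it Keywords}: Classification, CART, Pruning, Impurity, Margin, Lower Bounds.

\section{Introduction}

The CART algorithm of Breiman, Friedman, Olshen and Stone \cite{BFOS} measures the quality of a node in two ways. It grows a large tree $T_{max}$ with a strictly concave impurity, such as the Gini index or the entropy. It then prunes this tree by minimizing
\begin{equation}\label{intro}
\text{empirical misclassification rate of }T\ +\ \alpha\,\frac{|T|}{n},
\end{equation}
where $|T|$ is the number of leaves and $\alpha$ is called the temperature. Gey \cite{Gey} justified the second term of \eqref{intro}. Under a margin $h$, and with independent samples for growing and pruning, the pruned sequence contains a classifier whose excess risk is at most a constant times
\begin{equation}\label{gey}
\inf_{T\preceq T_{max}}\Big\{\text{approximation error of }T+\frac{|T|}{hn}\Big\}.
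\end{equation}

The present paper is about the first term of \eqref{intro}, which much current software replaces by the impurity used for growing. This is what scikit-learn does \cite{skl}, and it is the default in the R package \texttt{tree} \cite{Rip}. Hastie {\it et al.} \cite[Section 9.2.3]{HTF} allow any of the three costs for pruning. James {\it et al.} \cite[Section 8.1.2]{JWHT} recommend the misclassification rate when accuracy is the goal, without a quantitative statement. We ask what remains of \eqref{gey} when the pruning cost is changed.

To our knowledge, earlier results do not answer this question. The classification bounds of Scott and Nowak \cite{SN}, Blanchard {\it et al.} \cite{BSRM}, Gey \cite{Gey} and, most recently, Xu {\it et al.} \cite{XGT} concern minimizers of the misclassification rate. Gini pruning is least squares pruning, so it falls under regression theory, as in Gey and N\'ed\'elec \cite{GN}. Klusowski and Tian \cite{KT} analyze greedy trees for the squared and logistic losses. But these bounds require the regression function to be well approximated, whereas \eqref{gey} asks this only of the Bayes classifier. The theory of surrogate losses \cite{Zha,BJM,FW} shows that passing from a smooth loss to the misclassification loss may cost a square root. Under a hard margin, however, that passage is linear, so one might expect to lose only a constant.

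We show that much more is lost. With the Gini index or the entropy, the exponent of the worst-case rate is halved on the whole scale of margin conditions, including the hard margin. Moreover, the misclassification rate is the only impurity for which \eqref{gey} holds. Strict concavity is known to help when growing a tree (Kearns and Mansour \cite{KM}); for pruning, it is harmful in the worst case.

\bigskip

Section \ref{sec:cart} describes pruning with a general impurity, and Section \ref{sec:meth} fixes the sampling schemes and the assumptions. Section \ref{sec:risk} contains the results. Theorem \ref{main} gives the rates, Propositions \ref{upper} and \ref{bal} are oracle inequalities, and Proposition \ref{lower} is the non-asymptotic lower bound. Section \ref{sec:ccl} discusses their scope, and Section \ref{sec:proofs} contains the proofs.

\section{Pruning with an Impurity}\label{sec:cart}

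\subsection{Binary classification}

Let $(X,Y)\in\mathcal X\times\{-1,1\}$ have distribution $\P$, and let $u(x)=\E[Y\,|\,X=x]$. The Bayes classifier $f^*$ equals $1$ where $u\ge0$ and $-1$ elsewhere. The loss of a classifier $f$ is
$$l(f)=\P(f(X)\ne Y)-\P(f^*(X)\ne Y)=\E\big[|u(X)|\,\1_{f(X)\neq f^*(X)}\big].$$
For $A\subset\mathcal X$, put $p_A=\P(X\in A)$ and $u_A=\E[Y\,|\,X\in A]$. Given a sample of size $n\ge3$, let $N_A$ be the number of observations in $A$ and $\hat u_A$ their mean label. Undefined means are set to $0$.

\subsection{Impurities and pruned subtrees}

An impurity is a continuous concave function of $p\in[0,1]$ that is symmetric about $1/2$, vanishes at $0$ and $1$, and is maximal only at $1/2$. We scale its maximum to $1$ and write it as $1-\psi(2p-1)$. Then $\psi$ is even and convex, $\psi(0)=0$, and $0<\psi(v)\le|v|$ for $v\neq0$. We identify the impurity with $\psi$, which is the transform of \cite{BJM}. The misclassification rate is $\psi(v)=|v|$, the Gini index is $\psi(v)=v^2$, and the entropy satisfies $v^2/2\le\psi(v)\le v^2$.

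Write $T\preceq T_{max}$ when $T$ is a pruned subtree of $T_{max}$. Let $\widetilde T$ be its set of leaves, $|T|$ their number, and $\F_T$ the set of classifiers that are constant on each leaf. The approximation error of $T$ is $l(T)=\min_{f\in\F_T}l(f)$. For $\alpha\ge0$, let $T_\alpha$ be the smallest subtree minimizing
\begin{equation}\label{crit}
\frac1n\sum_{t\in\widetilde T}N_t\big(1-\psi(\hat u_t)\big)+\alpha\frac{|T|}{n}.
\end{equation}
As $\alpha$ varies, $T_\alpha$ runs through a nested sequence of $K$ trees \cite[Chapter 10]{BFOS}. Let $\hat f_\alpha\in\F_{T_\alpha}$ be the majority vote, with ties broken arbitrarily. The final classifier $\tilde f$ is the $\hat f_\alpha$ making the fewest errors on an independent test sample of size $n_t$.

\subsection{Properties of the pruned subtrees}

The gain of a subtree $S$ of $T_{max}$ rooted at a node $t$ is
$$\Delta(S)=\sum_{s\in\widetilde S}N_s\psi(\hat u_s)-N_t\psi(\hat u_t)\le N_t .$$
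It is the sum of the gains of the splits of $S$, and these are nonnegative by convexity. The optimality of $T_\alpha$ has two consequences.
\begin{description}
\item[(P1)] If $S$ is rooted at a leaf of $T_\alpha$, then $\Delta(S)\le\alpha(|S|-1)$.
\item[(P2)] If $S$ is the branch of $T_\alpha$ issued from one of its nodes, then $\Delta(S)\ge\alpha(|S|-1)$. In particular, $|T_\alpha|\le1+n/\alpha$, and $N_t\ge\alpha$ for every internal node $t$ of $T_\alpha$.
\end{description}

\section{Methods, Notations and Assumptions}\label{sec:meth}

\subsection{Methods and notations}

We consider the two methods of \cite{Gey}.
\begin{description}
\item[M1:] $T_{max}$ is grown on one sample of size $n$. It is pruned and labelled on an independent sample of size $n$.
\item[M2:] A single sample of size $n$ is used for both steps. The splits belong to a class of VC-dimension $V\ge1$.
\end{description}
We set $D=1$ for M1 and $D=V\log n$ for M2.

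The upper bounds allow any growing rule. The lower bounds concern the usual one, which we call \emph{greedy}. Here $\mathcal X=\R^d$, and a node is split unless its observations all have the same label or all have the same covariates. Among the axis-parallel splits with observations on both sides, the rule picks one that maximizes the Gini gain, or one that maximizes the entropy gain. Either version may be combined with any pruning impurity.

We measure a pruning impurity by the risk of the best classifier in its sequence,
$$\Rk_\psi(\P,n)=\E\Big[\min_{\alpha\ge0}l(\hat f_\alpha)\Big],$$
and we write $\Rk_{\rm mis}$ when $\psi(v)=|v|$. A lower bound on $\Rk_\psi$ applies to every way of choosing $\alpha$, including test samples and cross-validation.

Finally, $\mathcal P_{k,n}$ is the set of distributions for which, with probability at least $1-1/n$, the greedy tree has a subtree $T$ with $|T|\le k$ and $l(T)=0$. On this class the growing step succeeds, and only the pruning can be at fault.

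\subsection{Margin assumptions}

We use the conditions of Massart and N\'ed\'elec \cite{MN} and of Mammen and Tsybakov \cite{MT}:
\begin{description}
\item[MN$(h)$] $|u(X)|\ge h$ almost surely.
\item[MT$(\beta)$] $\P(|u(X)|\le\theta)\le C_\beta\,\theta^\beta$ for all $\theta>0$.
\end{description}
With $\beta=0$ and $C_\beta=1$, the second condition always holds. Both enter through the function
$$\omega(\theta)=\E\big[(\theta-|u(X)|)_+\big].$$
Indeed, $\omega(h)=0$ under MN$(h)$, and $\omega(\theta)\le C_\beta\theta^{1+\beta}$ under MT$(\beta)$.

Our benchmark is the following form of \eqref{gey}. If $\psi(v)=|v|$, then with probability at least $1-e^{-\xi}$, for all $\theta\in(0,1]$,
\begin{equation}\label{bench}
\min_\alpha l(\hat f_\alpha)\le C\inf_{T\preceq T_{max}}\Big\{l(T)+\omega(\theta)+\frac{D|T|+\xi}{\theta n}\Big\}.
\end{equation}
This is essentially the result of \cite{Gey}; its short proof is recalled in Section \ref{sub:dev}.

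\section{Risk Bounds}\label{sec:risk}

If $\psi$ is not the misclassification rate, there is $h_0\in(0,1/4]$ such that $\psi$ is not affine on $[2h_0,1]$. We fix such a number. For the Gini index and the entropy we take $h_0=1/4$.

\begin{theorem}\label{main}
Let $T_{max}$ be the greedy tree in dimension $d\ge5$, and let $\psi$ be any impurity other than the misclassification rate.

\smallskip\noindent
$(i)$ For every $h\in(0,h_0]$ there are a distribution $\P$ satisfying {\rm MN}$(h)$ and constants $c,C>0$ such that, for both methods and all large $n$,
$$\Rk_\psi(\P,n)\ge\frac{c}{\sqrt n\,\log^2n},\qquad\text{whereas}\qquad\Rk_{\rm mis}(\P,n)\le\frac{C\log^2n}{n}.$$

\smallskip\noindent
$(ii)$ Suppose that $\psi(v)\asymp|v|^r$ for some $r\ge1$. Let $h\in(0,h_0]$, $\beta\ge0$, $C_\beta\ge h_0^{-\beta}$ and $k_0\le k\le n/\log^{r+3}n$. Then, for M1,
\begin{align*}
\sup_{\P\in\mathcal P_{k,n}\cap{\rm MN}(h)}\Rk_\psi(\P,n)&\asymp\min\Big\{\Big(\frac{k}{nh^r}\Big)^{\frac12},\Big(\frac kn\Big)^{\frac1{2+r}}\Big\},\\
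\sup_{\P\in\mathcal P_{k,n}\cap{\rm MT}(\beta)}\Rk_\psi(\P,n)&\asymp\Big(\frac kn\Big)^{\frac{1+\beta}{2+2\beta+r}}.
\end{align*}
For M2 the lower bounds are the same, and the upper bounds hold with $k\log n$ in place of $k$. Neither $k_0$ nor the implied constants depend on $(h,k,n)$.
\end{theorem}

\paragraph{Gini index and entropy} Here $r=2$. The table compares the upper bounds given by \eqref{bench} with the exact orders given by the theorem, for M1. In each row, $k/n$ has become $\sqrt{k/n}$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Assumption & Misclassification rate & Gini index or entropy\\ \hline
none & $(k/n)^{1/2}$ & $(k/n)^{1/4}$\\
MT$(\beta)$ & $(k/n)^{\frac{1+\beta}{2+\beta}}$ & $(k/n)^{\frac{1+\beta}{2(2+\beta)}}$\\
MN$(h)$ & $h^{-1}(k/n)\wedge(k/n)^{1/2}$ & $h^{-1}(k/n)^{1/2}\wedge(k/n)^{1/4}$
\end{tabular}
\end{center}

\paragraph{Other impurities} Part $(i)$ shows that no other impurity shares the guarantee of the misclassification rate, however close to it. For example, take $\psi(v)=(1-s)|v|+sv^2$ with any $s\in(0,1)$. Then $r=1$. The exponent falls from $1$ to $1/2$ under a fixed margin, and from $1/2$ to $1/3$ without assumption.

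\paragraph{Origin of the loss} An impurity rewards variations of $u$ even where $f^*$ is constant. To keep the splits that reveal these variations, pruning must keep their ancestors, and with them up to $n/\alpha$ small leaves cut off on the way. A leaf with about $h^{-2}$ observations is mislabelled with constant probability, so these leaves may cost $1/(\alpha h)$ in total. Raising $\alpha$ removes them, but it also removes useful splits, at a cost of $h\alpha k/(n\psi(h))$. The product of the two costs does not depend on $\alpha$.

\paragraph{Leaf sizes} For $r=2$ and no margin assumption, every leaf in our example contains, with high probability, at least a constant times $\sqrt{n/k}$ observations. A fixed minimal leaf size therefore does not remove the loss.

\bigskip

The next two subsections state the non-asymptotic results behind the theorem.

\subsection{Upper bounds}

\begin{proposition}\label{upper}
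There is an absolute constant $C$ such that the following holds for every distribution, impurity and growing rule, and for both methods. With probability at least $1-2e^{-\xi}$, for all $\theta\in(0,1]$,
\begin{align*}
\min_\alpha l(\hat f_\alpha)&\le C\inf_{T\preceq T_{max}}\bigg\{l(T)+\omega(\theta)+\sqrt{\frac{D|T|+\xi}{n\,\psi(\theta/6)}}\bigg\},\\
l(\tilde f)&\le3\min_\alpha l(\hat f_\alpha)+2\omega(\theta)+C\,\frac{1+\log K+\xi}{\theta\,n_t}.
\end{align*}
\end{proposition}

The approximation term is that of the classification problem. Thus impurity pruning converges at a polynomial rate even when no subtree approximates the function $u$ that it tries to fit.

The fast rate returns, with a worse dependence on $h$, when the retained splits are balanced.

\begin{proposition}\label{bal}
Suppose that the splits are axis-parallel in $\R^d$ and that {\rm MN}$(h)$ holds. There is an absolute constant $C$ such that, for both methods, the following holds with probability at least $1-1/n$. If each split of $T_\alpha$ sends at least a proportion $\tau$ of its pruning observations to each side, and if $\alpha\ge Cd\log n/(\tau h^2)$, then
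$$l(\hat f_\alpha)\le C\inf_{T\preceq T_{max}}\Big\{l(T)+\frac{h\,\alpha\,|T|}{n\,\psi(h/6)}\Big\}.$$
\end{proposition}

For the Gini index and the smallest admissible $\alpha$, the remainder is of order $d|T|\log n/(\tau h^3n)$. Greedy splits need not be balanced: in the absence of marginal signal they tend to be end cuts \cite[Section 11.8]{BFOS}.

\subsection{Lower bound}

\begin{proposition}\label{lower}
Let $\psi$ be any impurity other than the misclassification rate. There are $c>0$ and $k_0$, depending only on $\psi$ and $h_0$, with the following property. Let $h\in(0,h_0]$ and $k\ge k_0$, and suppose that
$$\varepsilon:=\sqrt{\frac{k}{n\,\psi(2h)}}\le c\,\min\Big\{h,\frac1{\log n}\Big\}.$$
Then there is a distribution $\P$ on $\R^5\times\{-1,1\}$ satisfying {\rm MN}$(h)$ and $\P(|u(X)|<h_0)\le2\varepsilon/h$ such that, for the greedy tree and both methods,
$$\P\in\mathcal P_{k,n}\qquad\text{and}\qquad\Rk_\psi(\P,n)\ge c\,\varepsilon .$$
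\end{proposition}

\section{Concluding Remarks}\label{sec:ccl}

These results support the original design of CART, in which growing and pruning use different costs. They are worst-case results, and they do not say that misclassification pruning is better on every distribution. The constants in the lower bounds are very small, and we have not tried to improve them.

Three questions remain. Our examples use five discrete covariates, and we do not know the worst case for uniformly distributed ones. The bounds for M2 leave a logarithmic gap. Finally, we have not proved that the dependence on $h$ in Proposition \ref{bal} is optimal.

\section{Proofs}\label{sec:proofs}

\subsection{Deviation bounds}\label{sub:dev}

We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL} in the following form. Let $\P_n$ be the empirical measure. If a class of sets has at most $\mathcal N$ traces on any $2n$ points, then with probability at least $1-8\mathcal Ne^{-x}$, all its members $A$ satisfy
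\begin{equation}\label{vc}
\big|\sqrt{\P_n(A)}-\sqrt{\P(A)}\big|\le2\sqrt{x/n}.
\end{equation}
Write $\err(f)=\P_n(f(X)\ne Y)$, $\dis(f,g)=\P(f(X)\ne g(X))$ and $\dis_n(f,g)=\P_n(f(X)\ne g(X))$, where $\P_n$ refers to the pruning sample.

\begin{lemma}\label{comp}
Let $\delta_T=C_0(D|T|+\xi)/n$, where $C_0$ is a large absolute constant. With probability at least $1-e^{-\xi}$, the following holds for all $T,T'\preceq T_{max}$, $f\in\F_T$, $g\in\F_{T'}$, $\theta\in(0,1]$ and $x\in\R$. If
$$\err(g)\le\err(f)+\tfrac{\theta}{6}\,\dis_n(f,g)+x,$$
then
$$l(g)\le3l(f)+2\omega(\theta)+2x+96(\delta_T+\delta_{T'})/\theta .$$
\end{lemma}

\begin{proof}
Consider the two sets $\{f(X)\ne f^*(X),\,Y=\pm f^*(X)\}$. The difference of their probabilities is $l(f)$, and the sum is $\dis(f,f^*)$. For M1, conditionally on $T_{max}$, there are at most $8^j$ classifiers with $j$ leaves. For M2, all tree classifiers with $j$ leaves have at most $8^j(2n+1)^{Vj}$ traces on $2n$ points. By \eqref{vc} and a union bound over $j$, with probability at least $1-e^{-\xi}$ each of these sets $A$ satisfies, for all $\epsilon\in(0,1]$,
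$$|\P_n(A)-\P(A)|\le2\sqrt{\delta_T\P(A)}+\delta_T\le\epsilon\P(A)+2\delta_T/\epsilon .$$
Hence $\dis_n(f,f^*)\le2\dis(f,f^*)+4\delta_T$, and $\err(f)-\err(f^*)$ is within $\epsilon\,\dis(f,f^*)+4\delta_T/\epsilon$ of $l(f)$. The same holds for $g$. Taking $\epsilon=\theta/6$ gives
$$l(g)\le l(f)+x+\tfrac\theta2\big(\dis(f,f^*)+\dis(g,f^*)\big)+48(\delta_T+\delta_{T'})/\theta .$$
It remains to use $\theta\,\dis(f,f^*)\le l(f)+\omega(\theta)$ and the same inequality for $g$.
\end{proof}

When $\psi(v)=|v|$, the lemma applies to $g=\hat f_\alpha$ with $x=\alpha(|T|-|T_\alpha|)/(2n)$. For $\alpha=96C_0D/\theta$ the terms in $|T_\alpha|$ cancel, which proves \eqref{bench}.

\begin{lemma}\label{box}
Let $\lambda=C_1d\log n$, where $C_1$ is a large absolute constant. There is an event $\Omega$ of probability at least $1-1/(2n)$ on which, for both the growing and the pruning sample, every box $A\subset\R^d$ satisfies
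$$\big|\sqrt{N_A}-\sqrt{np_A}\big|\le\sqrt\lambda\qquad\text{and}\qquad N_A(\hat u_A-u_A)^2\le\lambda .$$
\end{lemma}

\begin{proof}
Let $N^\pm$ and $p^\pm$ be the counts and probabilities of $A\times\{\pm1\}$, and put $\sigma=\sqrt\lambda/6$. By \eqref{vc}, we may take for $\Omega$ the event that $|\sqrt{N^\pm}-\sqrt{np^\pm}|\le\sigma$ for all boxes. The first claim is then the triangle inequality in $\R^2$. The second is trivial if $N_A\le\sigma^2$. Otherwise $|N^\pm-np^\pm|\le3\sigma\sqrt{N_A}$, and the claim follows from
$$N_A(\hat u_A-u_A)=(1-u_A)(N^+-np^+)-(1+u_A)(N^--np^-).\qedhere$$
\end{proof}

\subsection{Proof of Propositions \ref{upper} and \ref{bal}}

The next lemma bounds the number of errors caused by pruning too much. It uses the inequality $|v|\le\epsilon+\epsilon\psi(v)/\psi(\epsilon)$, borrowed from \cite{BJM}, which holds because $\psi(v)/v$ is nondecreasing on $(0,1]$.

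\begin{lemma}\label{det}
Let $T\preceq T_{max}$ and $f\in\F_T$. Let $g$ be the majority vote on the tree $T\wedge T_\alpha$ formed by the nodes common to $T$ and $T_\alpha$. Then, for all $\epsilon\in(0,1]$,
$$\err(g)\le\err(f)+\epsilon\,\dis_n(f,g)+\frac{\epsilon\,\alpha|T|}{n\,\psi(\epsilon)}.$$
\end{lemma}

\begin{proof}
Let $t$ be a leaf of $T\wedge T_\alpha$, and let $S$ be the branch of $T$ issued from $t$. Either $S=\{t\}$ or $t$ is a leaf of $T_\alpha$. In both cases $\Delta(S)\le\alpha|S|$, by (P1). By symmetry we may assume that $g=1$ on $t$, so that $\hat u_t\ge0$. We claim that
\begin{equation}\label{opp}
\sum_{s\in\widetilde S:\ \hat u_s<0}N_s\psi(\hat u_s)\le\Delta(S).
\end{equation}
If $\hat u_t=1$, the sum is empty. Otherwise, let $\varphi$ be a supporting line of $\psi$ at $\hat u_t$ with nonnegative slope. Since $\varphi(0)\le\psi(0)=0$, we have $\varphi\le0$ on $[-1,0]$. Now $\Delta(S)=\sum_sN_s(\psi-\varphi)(\hat u_s)$ is a sum of nonnegative terms, and \eqref{opp} follows.

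On a leaf $s$ of $S$ where $f\ne g$, the classifier $g$ makes $-N_s\hat u_s$ more errors than $f$. This number is positive only if $\hat u_s<0$, and it is then at most $\epsilon N_s+\epsilon N_s\psi(\hat u_s)/\psi(\epsilon)$. Summing over $s$ and $t$ concludes the proof.
\end{proof}

Fix $T$, and choose $f\in\F_T$ with $l(f)=l(T)$. Lemmas \ref{comp} and \ref{det} give
\begin{equation}\label{lg}
l(g)\le3l(T)+2\omega(\theta)+\frac{\theta\alpha|T|}{3n\psi(\theta/6)}+\frac{192\,\delta_T}{\theta}.
\end{equation}

\paragraph{Proposition \ref{upper}} Since $g\in\F_{T_\alpha}$, we have $\err(\hat f_\alpha)\le\err(g)$. By (P2), $\delta_{T_\alpha}\le\delta_T+C_0D/\alpha$. A second use of Lemma \ref{comp} yields
\begin{equation}\label{lf}
l(\hat f_\alpha)\le3l(g)+2\omega(\theta)+\frac{192\,\delta_T}{\theta}+\frac{96\,C_0D}{\alpha\theta}.
\end{equation}
Put $\varepsilon^2=(D|T|+\xi)/(n\psi(\theta/6))$. We may assume $\varepsilon\le1$, since $l\le1$. Take $\alpha=D/(\theta\varepsilon)$. Then
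$$\frac{D}{\alpha\theta}=\varepsilon,\qquad\frac{\theta\alpha|T|}{n\psi(\theta/6)}\le\varepsilon,\qquad\frac{\delta_T}{\theta}\le C_0\varepsilon^2\le C_0\varepsilon,$$
and the first inequality follows from \eqref{lg} and \eqref{lf}. For the second, repeat the proof of Lemma \ref{comp} on the test sample, for the $K$ classifiers of the sequence and with $x=0$. \qed

\paragraph{Proposition \ref{bal}} We work on $\Omega$ and on the event of Lemma \ref{comp} with $\xi=\log(2n)$. For $\theta=h$, the right side of \eqref{lg} has the required form, because $\delta_T$ is at most a constant times $\alpha h^2|T|/n$. So it suffices to prove that $l(\hat f_\alpha)\le3l(g)$.

If $T_\alpha$ is the root, we may take $g=\hat f_\alpha$. Otherwise, by (P2), every leaf $t$ of $T_\alpha$ has $N_t\ge\tau\alpha\ge4\lambda/h^2$, so that $|\hat u_t-u_t|\le h/2$. The two possible labels on $t$ have losses
$$\tfrac12\,p_t\big(\E[\,|u(X)|\mid X\in t\,]\pm u_t\big).$$
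The vote can pick the worse one only if $|u_t|\le h/2$, and the two losses are then within a factor $3$ of each other. Hence $l(\hat f_\alpha)\le3l(T_\alpha)\le3l(g)$. \qed

\subsection{A family of distributions}\label{sub:fam}

Let $0<h\le h_0$, and put
$$a=2h_0,\qquad m=\frac{1+a}2,\qquad b=1+h-m,\qquad\mu=\frac{1+h}2=\frac{m+b}2 .$$
Then $1/4\le b<m\le3/4$ and $m-b\ge h_0$. Since $\psi$ is convex and not affine on $[a,1]$,
$$\gamma:=\tfrac12\big(\psi(a)+\psi(1)\big)-\psi(m)>0 .$$
The covariate $X=(Z,J,W,U_1,U_2)$ is discrete, and we identify a node with the set of atoms it contains. The distribution has two parts.

\smallskip

\emph{The signal} $\{Z=0\}$ has mass $\pi$. It consists of atoms $z_1,z_2,\dots$ with masses $\pi_1,\pi_2,\dots$, and $u(z_i)=(-1)^ih$. At $z_i$ we have $W=0$, $U_1=U_2=1$ and $J=j^*+i/(i+1)$, where the integer $j^*$ is chosen below.

\smallskip

\emph{The decoy} $\{Z=1\}$ consists of blocks $B_j=\{Z=1,J=j\}$ with masses $w_j$, for $1\le j\le M$, where $M$ is even or infinite. Within $B_j$ the variables $W,U_1,U_2$ are independent, $W$ is Bernoulli$(q_j)$, and $U_1,U_2$ are uniform signs. The block has a heavy part $H_j=B_j\cap\{W=0\}$ and a light part $L_j=B_j\cap\{W=1\}$, each made of four atoms. The values of $u$ are as follows.
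\begin{center}
\begin{tabular}{c|c|c}
 & on $H_j$ & on $L_j$\\ \hline
$j$ odd & $m+(1-m)U_1U_2\in\{a,1\}$ & $h$\\
$j$ even & $b$ & $1$
\end{tabular}
\end{center}
Thus MN$(h)$ holds, and $f^*=1$ on the whole decoy. The product $U_1U_2$ is the classical device for hiding a variation from a single split; see for instance \cite{TKB}. Here it will lead the greedy rule to cut off $L_j$ first.

We assume that $(w_j)$ and $(q_j)$ are nonincreasing, and that
\begin{equation}\label{cond}
\begin{gathered}
w_{2i-1}=w_{2i},\qquad q_{2i-1}=q_{2i},\qquad w_{j+1}\ge w_j/2,\\
q_1\le\rho,\qquad\pi\le\rho,\qquad w_1\le\rho\pi .
\end{gathered}
\end{equation}
Here $\rho>0$ is a sufficiently small constant depending only on $\psi$ and $h_0$. In this subsection, the other constants depend only on $\psi$ and $h_0$, and not on $\rho$. We choose $j^*$ so that the blocks with $j\le j^*$ and those with $j>j^*$ both have total mass at least $1/4$.

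Note that $|u-\mu|\le1$. The values of $u$ were chosen to give the following \emph{cancellation}: $u-\mu$ has integral zero over each pair $B_{2i-1}\cup B_{2i}$, and over the part of this pair where one of $W,U_1,U_2$ takes a prescribed value.

Let $\lambda$ and $\Omega$ be as in Lemma \ref{box}, with $d=5$. Call $B_j$ \emph{large} if $nw_j\ge\lambda/\rho$. On $\Omega$, if $B_j$ is large, every box with $p_A\ge w_j/8$ satisfies, in both samples,
\begin{equation}\label{approx}
N_A=(1+O(\sqrt\rho))\,np_A,\qquad\hat u_A=u_A+O(\sqrt\rho).
\end{equation}

\subsubsection*{The growing step}

The empirical and population Gini gains of a split $t=A\cup A'$ are
$$\hat G=\frac{N_AN_{A'}}{N_t}(\hat u_A-\hat u_{A'})^2,\qquad G=n\,\frac{p_Ap_{A'}}{p_t}(u_A-u_{A'})^2 .$$
If $p_A\le p_{A'}$, then $G\le2np_A(u_A-u_t)^2$. On $\Omega$, the numbers $\sqrt{N_A\wedge N_{A'}}\,|\hat u_A-\hat u_{A'}|$ and $\sqrt{n(p_A\wedge p_{A'})}\,|u_A-u_{A'}|$ differ by at most $4\sqrt\lambda$. Therefore
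$$\hat G\le4G+32\lambda,\qquad G\le4\hat G+32\lambda .$$
By Pinsker's inequality and the $\chi^2$ bound on relative entropy, the entropy gain in natural units lies between $\hat G/2$ and $\hat G/(1-\hat u_t^2)$. So when $|\hat u_t|\le7/8$, both greedy rules achieve at least $1/9$ of the largest $\hat G$. This gives the following fact.
\begin{description}
\item[(G)] On $\Omega$, suppose that a node $t$ has $|\hat u_t|\le7/8$ and admits a split with $G\ge x\ge3000\lambda$. Then $t$ is internal in $T_{max}$, and its split has $G\ge x/300$.
\end{description}
By \eqref{approx}, the condition $|\hat u_t|\le7/8$ holds at every union of consecutive blocks that contains a large block, and at the root if a large block exists.

\begin{lemma}\label{grow}
On $\Omega$, suppose that $B_j$ is large. Then the root is split along $Z$, and $B_j$ is a node of $T_{max}$. Its strict ancestors other than the root are unions of consecutive blocks. Each child of a strict ancestor has mass at least $c_0w_j$, for a constant $c_0>0$.
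\end{lemma}

\begin{proof}
The decoy has mean $\mu$, and the signal has mean at most $h\le\mu-3/8$. Hence the split of the root along $Z$ has $G\ge n\pi/8$.

Consider a split of the root along another coordinate, and let $A$ be its lighter side. By cancellation, the integral of $u-\mu$ over $A\cap\{Z=1\}$ is at most $w_1\wedge p_A$ in absolute value. The integral over $A\cap\{Z=0\}$ is at most $\pi$ in absolute value, and $A$ meets the signal only if $p_A\ge1/4$. Thus $p_A(u_A-\mu)^2\le2w_1+8\pi^2$. Since $|\E Y-\mu|\le\pi$, we obtain $G=O(n(w_1+\pi^2))=O(\rho n\pi)$. As $\lambda\le\rho n\pi$, fact (G) forces the split along $Z$.

Now let $t$ be a node that is a union of at least two consecutive blocks, starts with $B_i$ and contains $B_j$. The mean of a block is within $\rho$ of $m$ or $b$, according to its parity. The masses are nonincreasing, so the blocks with parity opposite to that of $i$ carry at least half of the mass of $t\setminus B_i$. The means of $B_i$ and $t\setminus B_i$ therefore differ by at least $(m-b)/2-2\rho\ge h_0/4$. Both sets have mass at least $w_i/2$, so separating them gives $G\ge nw_ih_0^2/64$.

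The splits of $t$ along $U_1$ and $U_2$ have $G=0$. For the split along $W$, put $A=t\cap\{W=1\}$, so that $p_A\le\rho p_t$. At most two blocks of $t$ are unpaired, and cancellation gives
$$G\le4np_A|u_A-\mu|+4n\rho\,p_t|u_t-\mu|\le16\rho nw_i .$$
By (G), $t$ is split along $J$, with $G$ at least a constant times $nw_i\ge nw_j$. The tree is finite, so this descent ends at $B_j$. The last claim follows from $G\le4n(p_A\wedge p_{A'})$.
\end{proof}

Let $\nu_j=nq_jw_j$ be the expected number of observations in $L_j$.

\begin{lemma}\label{light}
Let $j$ be odd, $B_j$ large and $\nu_j\ge1/\rho$. There is an event $E_j$ of probability at least $2^{-36}e^{-8\nu_jh^2}$ such that, on $\Omega\cap E_j$, we have $\hat f_\alpha=-1$ on $L_j$ whenever $B_j$ is an internal node of $T_\alpha$.
\end{lemma}

\begin{proof}
Let $E_j$ be the event that the following holds in both the growing and the pruning sample:
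\begin{enumerate}
\item each atom of $L_j$ contains between $\nu_j/8$ and $\nu_j/2$ observations;
\item each atom of $L_j$ has a negative sum of labels;
\item for each of the four sets $H=H_j\cap\{U_1=\pm1\}$ and $H=H_j\cap\{U_2=\pm1\}$, we have $\big(\sum_{X_i\in H}(Y_i-m)\big)^2\le4nw_j$.
\end{enumerate}
Consider one sample. Item 1 has probability at least $1-64/\nu_j\ge1/2$, by Chebyshev's inequality.

A sum of $N\ge1$ uniform signs is negative with probability at least $1/4$. By the Cauchy--Schwarz inequality applied to the likelihood ratio, a sum of $N$ signs with mean $h$ is negative with probability at least $(1-h^2)^N/16\ge e^{-2Nh^2}/16$. Given item 1, item 2 thus has probability at least $2^{-16}e^{-4\nu_jh^2}$.

Conditionally on the observations in $L_j$, each sum in item 3 is centered with variance at most $nw_j/2$. So item 3 has conditional probability at least $1/2$. The product of the three bounds, squared in the case of M1, gives the stated probability.

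We now work on $\Omega\cap E_j$ with the growing sample. We have $\hat u_{L_j}<0$ and, by \eqref{approx}, $\hat u_{H_j}\ge1/4$. Both parts contain at least $\nu_j/2$ observations, so the split of $B_j$ along $W$ has $\hat G\ge\nu_j/64$. For a split along $U_1$ or $U_2$, each side $A$ has $N_A\ge nw_j/4$ and $N_A|\hat u_A-m|\le2\sqrt{nw_j}+4\nu_j$. Hence
$$\hat G\le\sum_AN_A(\hat u_A-m)^2\le64+256\,q_j\nu_j\le320\rho\,\nu_j .$$
For small $\rho$, the greedy rule therefore splits $B_j$ along $W$.

If $B_j$ is internal in $T_\alpha$, it follows that $L_j$ is a union of leaves of $T_\alpha$. By item 2 for the pruning sample, all of them are labelled $-1$.
\end{proof}

\subsubsection*{The pruning step}

\begin{lemma}\label{keep}
There is a constant $c_1>0$ with the following property. Let $R$ be an integer such that $2R\le M$ and $B_{2R}$ is large, and put $\alpha_1=c_1nRw_{2R}^2$. On $\Omega$, for all $\alpha\le\alpha_1$ and all odd $j\le R$, the block $B_j$ is an internal node of $T_\alpha$.
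\end{lemma}

\begin{proof}
Write $w=w_{2R}$. The blocks $B_1,\dots,B_{2R}$ are large, so they are nodes of $T_{max}$. The branch issued from each has at most $8$ leaves.

Let $i\le2R$ be odd. A node containing two atoms of $H_i$ is a box, so it contains an atom of $H_i$ with $u=a$. By \eqref{approx}, it then contains both labels and two distinct observed covariates, and it is split. So the four atoms of $H_i$ lie in four distinct leaves of $T_{max}$. The other atoms in these leaves have total mass at most $\rho w_i$. By \eqref{approx}, each of the four leaves has $(1/4+O(\sqrt\rho))nw_i$ pruning observations, and their mean labels are within $O(\sqrt\rho)$ of $a,a,1,1$. Also $\hat u_{B_i}=m+O(\sqrt\rho)$. Since $\psi$ is continuous and nonnegative, the branch issued from $B_i$ has gain at least $\gamma nw_i/2$ when $\rho$ is small.

Suppose that $B_j$ or one of its ancestors is a leaf $t$ of $T_\alpha$. Let $S$ be the branch of $T_{max}$ issued from $t$, stopped at the nodes disjoint from $B_1\cup\dots\cup B_{2R}$. Let $R'$ be the number of these $2R$ blocks contained in $t$. They are consecutive and include $B_j$, so at least $R'/3$ of them are odd. Hence
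$$\Delta(S)\ge R'\gamma nw/6 .$$
At most $8R'$ leaves of $S$ lie inside these blocks. By Lemma \ref{grow}, each other leaf has mass at least $c_0w$, so there are at most $1/(c_0w)$ of them. Such leaves exist only if $t$ contains $B_j,\dots,B_{2R}$, in which case $R'\ge R$. Since $Rw\le1$, we obtain in all cases
$$|S|\le(8+1/c_0)\,\frac{R'}{Rw}.$$
By (P1), $\alpha\ge\Delta(S)/|S|$. This exceeds $\alpha_1$ if $c_1$ is small enough.
\end{proof}

We combine the last two lemmas. Let $R$ and $\alpha_1$ be as in Lemma \ref{keep}. Let $\mathcal J$ be a nonempty set of odd indices $j\le R$ such that $1/\rho\le\nu_j\le\Gamma/h^2$, for some $\Gamma>0$. Put
$$l_0=h\sum_{j\in\mathcal J}q_jw_j,\qquad\Xi=h\sum_{j\in\mathcal J}q_jw_j\1_{E_j}\le l_0 .$$
On $\Omega$, we have $l(\hat f_\alpha)\ge\Xi$ for all $\alpha\le\alpha_1$. Suppose that, on $\Omega$, we also have $l(\hat f_\alpha)\ge l_1$ for all $\alpha>\alpha_1$, where $l_1$ is deterministic. Since $\Xi\wedge l_1\ge(l_0\wedge l_1)\,\Xi/l_0$, taking expectations gives
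\begin{equation}\label{master}
\Rk_\psi(\P,n)\ge\big(2^{-36}e^{-8\Gamma}-1/n\big)\,(l_0\wedge l_1).
\end{equation}

\subsection{Proof of Proposition \ref{lower}}

Put $\Lambda=\max(1/\rho,32/c_1)$ and $q=\varepsilon/h$. Let $k'$ be the largest even integer less than $k$. The signal has $k'$ atoms of mass $q/k'$, so that $\pi=q$. The decoy has $M$ blocks of mass $w=(1-q)/M$, with $q_j=q$. We choose $M$ even and such that
$$\Lambda/h^2\le\nu:=nqw\le2\Lambda/h^2 .$$
This is possible for large $k_0$, because $nqh^2=kh/(\varepsilon\psi(2h))\ge k/(2\varepsilon)\ge k$.

We have $q\le c$, and
$$\frac w\pi=\frac{\nu}{nq^2}\le\frac{2\Lambda}{n\varepsilon^2}\le\frac{2\Lambda}k,\qquad nw\ge\frac{\Lambda}{h\varepsilon}\ge\frac{\log n}c .$$
So for small $c$ and large $k_0$, conditions \eqref{cond} hold and all blocks are large. Only the signal and the light parts can have $|u|<h_0$, whence $\P(|u(X)|<h_0)\le2q$.

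Each signal atom has expected count at least
$$\frac{nq}k=\frac1{h\varepsilon\psi(2h)}\ge\frac1{2h^2\varepsilon}\ge\frac{16\lambda}{h^2},$$
if $c$ is small. On $\Omega$, its mean label is therefore within $h/2$ of $u(z_i)$ in both samples. In particular, adjacent signal atoms have opposite majorities, and $T_{max}$ separates them all. The subtree whose leaves are the decoy and the signal atoms has at most $k$ leaves and carries $f^*$. Hence $\P\in\mathcal P_{k,n}$.

Take $R=M/2$, $\Gamma=2\Lambda$, and let $\mathcal J$ be the set of all odd $j\le R$. Then
$$l_0\ge hq(1-q)/4\ge\varepsilon/8,\qquad\alpha_1\ge c_1nw/4\ge8/(h\varepsilon).$$

Now let $\alpha>\alpha_1$, and work on $\Omega$. The signal contains at most $2nq$ pruning observations, and every node inside it has $|\hat u|\le2h$. So every subtree rooted at the signal has gain at most $2nq\psi(2h)=2k/(h\varepsilon)$. By (P2), $T_\alpha$ has at most $k/4$ splits inside the signal. Each of them separates at most one of the $k'/2$ pairs $\{z_{2i-1},z_{2i}\}$, so at least $k/8$ pairs are not separated. In each such pair one atom is misclassified, at a cost $hq/k'$. Thus we may take $l_1=\varepsilon/8$.

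Since $n\ge k\ge k_0$, the first factor in \eqref{master} is bounded below when $k_0$ is large. The proposition follows, after decreasing $c$ if necessary. \qed

\subsection{Proof of Theorem \ref{main}}

When $d>5$, we add constant coordinates to the distributions of Section \ref{sub:fam}.

\paragraph{Part $(i)$} Constants may now depend on $h$. Take $\pi=\rho$, $\pi_i=\rho2^{-i}$, $M=\infty$, and
$$w_{2i-1}=w_{2i}\ \propto\ \frac1{(i+i_0)\log^2(i+i_0)},\qquad q_j=w_j .$$
For $i_0$ large, conditions \eqref{cond} hold. This distribution does not depend on $n$.

Let $R$ be the largest index with $\nu_R=nw_R^2\ge1/\rho$. Then $R\asymp\sqrt n/\log^2n$, and $w_j\asymp n^{-1/2}$ for $R/2\le j\le2R$. For large $n$, the block $B_{2R}$ is large and $\alpha_1\asymp R$. Let $\mathcal J$ be the set of odd indices in $[R/2,R]$. Then $\Gamma$ can be taken constant, and $l_0\asymp R/n$.

To treat the signal, we work on $\Omega$. Put $t_i=\{z_i,z_{i+1},\dots\}$, which has mass $2\pi_i$. By Lemma \ref{grow}, $t_1$ is a node. Suppose that $t_i$ is a node and that $n\pi_i\ge6000\lambda/h^2$. Then $|\hat u_{t_i}|\le7/8$, and cutting off $z_i$ gives $G\ge n\pi_ih^2/2$. By (G), $t_i$ is split with $G\ge n\pi_ih^2/600$. One of its children is some $t_{i'}$, and $G\le2n\pi_{i'}(2h)^2$, so that $\pi_{i'}\ge\pi_i/4800$. Following these children, we see that for every $x\in[6000\lambda/h^2,\,n\pi_1]$,
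\begin{equation}\label{tail}
T_{max}\text{ has a node }t_i\text{ with }\ x/4800\le n\pi_i<x .
\end{equation}

First apply \eqref{tail} with $x=\alpha_1/4$. For large $n$, the node $t_i$ has at most $4n\pi_i<\alpha_1$ pruning observations. By (P2), it is contained in a leaf of $T_\alpha$ for every $\alpha>\alpha_1$. Then $z_i$ or $z_{i+1}$ is misclassified, so we may take $l_1\asymp\alpha_1/n\asymp R/n$. The lower bound follows from \eqref{master}.

Next apply \eqref{tail} with $x=10^5\lambda/h^2$. The atoms $z_1,\dots,z_i$ have expected counts at least $16\lambda/h^2$, so $T_{max}$ separates them, as in the previous proof. The subtree with leaves $\{Z=1\},z_1,\dots,z_{i-1},t_i$ has $O(\log n)$ leaves and approximation error $O(\log n/n)$. Integrating \eqref{bench} over $\xi$, with $\theta=h$, gives $\Rk_{\rm mis}(\P,n)=O(D\log n/n)$.

\paragraph{Part $(ii)$} Integrating Proposition \ref{upper} over $\xi$ gives, for $\P\in\mathcal P_{k,n}$ and $\theta\in(0,1]$,
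$$\Rk_\psi(\P,n)\le C\Big(\omega(\theta)+\sqrt{Dk/(n\theta^r)}\Big).$$
The upper bounds follow by taking $\theta=h$ or $\theta=(Dk/n)^{1/(2+2\beta+r)}\wedge1$, and by recalling that MT$(0)$ always holds.

For the lower bounds, let $\Lambda'$ be a large constant. We then take $k_0$ large, which forces $n$ to be large. The condition on $k$ gives $(k/n)^{1/(2+r)}=o(1/\log n)$.

For MN$(h)$, apply Proposition \ref{lower} with the margin $h'=\max\{h,\Lambda'(k/n)^{1/(2+r)}\}$, which is at most $h_0$. Then $\varepsilon\asymp\sqrt{k/(nh'^r)}$ has the announced order. The hypothesis holds because $\varepsilon/h'=O(\Lambda'^{-1-r/2})$ and $\varepsilon=o(1/\log n)$.

For MT$(\beta)$, apply it with $h'=\Lambda'(k/n)^{1/(2+2\beta+r)}$. Then $\varepsilon\asymp\Lambda'^{-1-\beta-r/2}\,h'^{1+\beta}$ has the announced order, and the hypothesis holds for the same reasons. For large $\Lambda'$ we also have $2\varepsilon/h'\le h'^\beta$. So $\P(|u(X)|\le\theta)$ vanishes for $\theta<h'$, is at most $h'^\beta\le\theta^\beta$ for $h'\le\theta<h_0$, and is at most $1\le C_\beta\theta^\beta$ for $\theta\ge h_0$. Thus MT$(\beta)$ holds, and the proof is complete. \qed

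\end{document}
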